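# The Exact Cost of Predictive Explanation: Tight Bounds for Best-Case, Worst-Case and Most-Probable Scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainable Artificial Intelligence, Reinforcement Learning, Parameterized Complexity.

**Abstract:** Saulières, Cooper and Bannay showed that finding the best-case, worst-case or most-probable length-$k$ scenario of a policy is W[1]-hard, leaving one case uncovered. We prove W[P]-completeness in all cases. We then determine the exact exponential cost of each problem for every finite set of permitted action and transition distributions, together with the optimal trade-off between time and approximation. The bounds are tight unconditionally for black-box algorithms, and under the Strong Exponential Time Hypothesis for MDPs given by circuits.

## 1 INTRODUCTION

One way to help a user understand a Reinforcement Learning (RL) agent is to show what may happen next. The Scenario-Explanation (SXp) method of (Saulières et al., 2023) displays three futures of length $k$: the best, the worst and the most probable. Two thresholds $\alpha,\beta\in[0,1]$ discard transitions and actions which are too unlikely. Proposition 1 of that paper states that all three scenarios are W[1]-hard to find with parameter $k$, assuming $\alpha<1$ for the most-probable one. Its authors therefore turn to approximations.

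That proposition does not give the exact complexity class or the best possible running time. Nor does it say which probability distributions cause the difficulty, or how good an efficient approximation can be. The aim of this paper is to answer these four questions.

Call a list of the distributions which the policy and the environment may use a *menu*. To each menu we attach three explicit numbers: the branching factor $d$, a ratio $\kappa$ measuring how much the probability of the likeliest step can vary, and an *effective branching factor* $c\le d$. We prove the following.

1. For all $\alpha$ and $\beta$, including $\alpha=1$, the three problems are W[P]-complete, and hence W[$t$]-hard for every $t$. The most-probable problem is W[P]-complete for *every* polynomial-time family of menus in which $c$ grows polynomially. It is fixed-parameter tractable when $c$ grows subpolynomially.
2. For every menu, the number of state inspections needed is $c^k$ for a most-probable scenario and $d^k$ for a best-case or worst-case scenario, up to factors polynomial in $k$ and $d$.
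3. Approximating the most-probable scenario within a factor $\kappa^{k-j}$ costs $c^j$ in the same sense. Thus it is optimal to plan $j$ steps exactly and then continue greedily.
4. Under the Strong Exponential Time Hypothesis (SETH), the bases $c$ and $d$ remain optimal for algorithms which can read the code of the policy and of the environment.

We first prove the lower bounds and give the matching algorithm. We then work through examples, review related work and discuss the consequences for SXp.

## 2 SCENARIO-EXPLANATION

Let $\langle S,A,R,p\rangle$ be a Markov Decision Process (MDP) and $\pi$ a possibly stochastic policy. A *step* from $s$ is a pair $(a,s')$ whose probability $\pi(a|s)\,p(s'|s,a)$ is positive. We fix $\alpha,\beta\in[0,1]$, taken rational only so that the tests below are effective. The first definition follows (Saulières et al., 2023).

**Definition 1.** A step $(a,s')$ from $s$ is *credible* if
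$$\pi(a|s)\ge\beta\max_{a'}\pi(a'|s)\quad\text{and}\quad p(s'|s,a)\ge\alpha\max_{s''}p(s''|s,a).$$
A length-$k$ *scenario* is a sequence $\sigma=s_0,a_0,\dots,a_{k-1},s_k$ of credible steps from the given state $s_0$. Its probability $Pr(\sigma)$ is the product of the probabilities of its steps, and its reward is $R(s_{k-1},a_{k-1})$. It is *most-probable*, *best-case* or *worst-case* if it respectively maximises probability, maximises reward or minimises reward.

For an MDP given as a table, dynamic programming solves all three problems, so the question concerns implicitly given MDPs. A *query* at $s$ returns the list of steps from $s$, with their action probabilities, transition probabilities and rewards. We use two models.

- In the *query model*, an algorithm may query any state, and we count its queries.
- In the *circuit model*, an instance $I$ consists of $s_0$, of $k$ in unary, and of a Boolean circuit promised to answer the queries of some MDP and policy, with rational values. The decision versions compare the optimum with a given threshold.

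The circuit model covers the random walks on graphs used in (Saulières et al., 2023).

**Definition 2.** A *menu* is a pair $\Gamma=(X,Y)$ of finite non-empty sets of probability vectors with positive rational entries. An instance is *over* $\Gamma$ if, up to order, the positive entries of each $\pi(\cdot|s)$ form a vector in $X$, and those of each $p(\cdot|s,a)$ form a vector in $Y$.

A *law* is a pair $g=(x,y)\in X\times Y$. Its set of *outcomes* is
$$O_g=\{(a,i):x_a\ge\beta\max x,\ y_i\ge\alpha\max y\}.$$
Let $m$ and $M$ be the least and the greatest value of $(\max x)(\max y)$ over all laws. The *weight* of an outcome is $w_g(a,i)=x_ay_i/m$. Put
$$d=\max_g|O_g|,\qquad \kappa=\frac Mm,\qquad Z(\lambda)=\max_g\sum_{o\in O_g}w_g(o)^\lambda .$$
The *effective branching factor* is $c=1$ if $\kappa=1$, and otherwise
$$c=\inf_{\lambda\ge0}Z(\lambda).$$

Deterministic policies correspond to $X=\{(1)\}$. All weights are at most $\kappa$, and every law has an outcome of weight at least 1. We fix a law $g^-$ whose weights are all at most 1, and a law $g^+$ with an outcome of weight $\kappa$. Since $Z(\lambda)\ge\kappa^\lambda$, $Z(0)=d$ and $Z(1)\le 1/m$, we have
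$$1\le c\le\min(d,1/m).$$

Algorithms for instances over a menu are given that menu. A *family* is a sequence of menus $\Gamma_n$ computable in time polynomial in $n$. An instance over the family consists of $n$ in unary and an instance over $\Gamma_n$. We write $c_n,d_n$ for the constants of $\Gamma_n$. There is a constant $D$ such that $d_n\le n^D$ for all $n\ge2$.

**Definition 3.** The *weight* of a length-$t$ scenario $\sigma$ is $w(\sigma)=Pr(\sigma)/m^t$. For $1\le j\le k$, a length-$k$ scenario is *$j$-accurate* if its probability is at least $\kappa^{-(k-j)}$ times that of a most-probable scenario.

In particular, $k$-accurate means most-probable.

### 2.1 Hiding a Search Problem in a Menu

We want to hide a search problem among many scenarios, using only distributions from the menu. These scenarios must have nearly equal probabilities, and no other scenario may be much more probable. We begin by counting candidates.

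A *word* over a sequence of laws $\mathbf g=(g_1,\dots,g_L)$ is an element of $O_{g_1}\times\dots\times O_{g_L}$. Its weight is the product of the weights of its letters. It is *heavy* if this weight is at least 1. Let $N_L$ be the maximum number of heavy words over a sequence of $L$ laws.

**Lemma 1.** If $\kappa>1$, then $N_L\ge c^L/(4Ld)$ for every $L\ge1$.

*Proof.* We first establish
$$\liminf_{L\to\infty}N_L^{1/L}\ge c. \tag{1}$$
For a probability distribution $q$ on the pairs $(g,o)$ with $o\in O_g$, put
$$H(q)=-\sum_{g,o}q(g,o)\ln q(o|g),\qquad \Delta(q)=\sum_{g,o}q(g,o)\ln w_g(o).$$
The conditional entropy $H$ is continuous and concave, and $\Delta$ is linear. Jensen's inequality gives $H(q)+\lambda\Delta(q)\le\ln Z(\lambda)$. Equality holds when $q$ is concentrated on a law attaining $Z(\lambda)$ and $q(o|g)$ is proportional to $w_g(o)^\lambda$. The point mass on an outcome of weight $\kappa$ has $\Delta>0$, so Slater's condition holds. Lagrangian duality therefore gives
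$$\max\{H(q):\Delta(q)\ge0\}=\inf_{\lambda\ge0}\ln Z(\lambda)=\ln c.$$

Let $\varepsilon>0$. By mixing a maximiser with a little of that point mass and perturbing, we obtain a rational $q$ with $\Delta(q)>0$ and $H(q)>\ln c-\varepsilon$. For $L$ a multiple of its common denominator, choose a sequence in which each law $g$ occurs $Lq(g)$ times. The words in which each $(g,o)$ occurs $Lq(g,o)$ times are heavy. Their number is a product of multinomial coefficients, equal to $\exp(LH(q)-O(\log L))$ by Stirling's formula. Moreover $N_L$ is non-decreasing, since we can append a letter of weight at least 1. This proves (1).

We next show that
$$N_{2L}\le 2Ld\,N_L^2. \tag{2}$$
Fix a sequence of $2L$ laws and a heavy word over it, and index the positions modulo $2L$. Let $J_i$ be the arc of positions $i,\dots,i+L-1$. The arcs $J_i$ and $J_{i+L}$ partition the word, so at least one of them is heavy.

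There is an $i$ such that $J_i$ and $J_{i+L+1}$ are both heavy. This is clear if all arcs are heavy. Otherwise some heavy arc $J_i$ is followed by an arc $J_{i+1}$ which is not heavy, and then $J_{i+L+1}$ is heavy.

These two arcs cover every position except $i+L$. There are $2L$ choices of $i$, at most $N_L$ choices for the contents of each arc, and at most $d$ choices for the remaining letter. This proves (2).

Finally, put $u_L=4LdN_L$. By (2), $u_{2L}\le u_L^2$. Hence for every $r$,
$$u_L\ge (u_{2^rL})^{1/2^r}\ge (N_{2^rL})^{1/2^r}.$$
Letting $r\to\infty$ and using (1) gives $u_L\ge c^L$. $\square$

The loss in Lemma 1 is only linear in $d$. This will allow us to use words of constant length even when the menu grows.

**Definition 4.** A *code* of length $L$ and level $\ell\in\{0,\dots,L-1\}$ is a non-empty set $C$ of words over one sequence of $L$ laws, such that each word has weight at least $\kappa^\ell$, and each of its prefixes, including the word itself, has weight at most $\kappa^{\ell+1}$.

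**Lemma 2.** If $\kappa>1$, there is a code of length $L$ with at least $c^L/(4L^3d)$ words. For fixed $L$, it can be found in time polynomial in the size of the menu.

*Proof.* Take a sequence of laws with $N_L$ heavy words. Consider one such word, with prefix weights $P_0=1,P_1,\dots,P_L=W\ge1$. Choose $t\in\{1,\dots,L\}$ maximising $P_t$, and move the first $t$ letters, with their laws, to the end. Each prefix of the rotated word has weight $P_i/P_t$ or $WP_i/P_t$ for some $i$, and this is at most $W$. Also $W\in[\kappa^\ell,\kappa^{\ell+1}]$ for some $\ell\in\{0,\dots,L-1\}$.

At least $N_L/L^2$ heavy words share the same pair $(t,\ell)$. Their rotations are distinct words over the same sequence of laws, so they form a code. Lemma 1 bounds its size. For fixed $L$, a largest code is found by enumerating all sequences of laws, all levels and all words. $\square$

We now describe the instances used in all our lower bounds. Let $C$ be a non-empty set of words over $(g_1,\dots,g_L)$. Let $C^r$ be the set of concatenations of $r\ge1$ words of $C$, and let $T\subseteq C^r$ be a set of *targets*.

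The states of the instance $E(C,r,T)$ are the prefixes of the words of $C^r$, together with states $\mathit{low}_i$ and $\mathit{high}_i$ for each index $i$ of a vector in $Y$. The initial state is the empty word. Each state has a law $(x,y)$: the policy chooses action $a$ with probability $x_a$, and the environment then chooses index $i$ with probability $y_i$. The laws and successors are as follows.

- A prefix $u$ of length $t<rL$ has law $g_{1+(t\bmod L)}$. The pair $(a,i)$ leads to the word $u(a,i)$ if this is a state, and to $\mathit{low}_i$ otherwise.
- The targets and the high states have law $g^+$, and $(a,i)$ leads to $\mathit{high}_i$.
- The words of $C^r\setminus T$ and the low states have law $g^-$, and $(a,i)$ leads to $\mathit{low}_i$.

For a fixed action, distinct indices lead to distinct states. The instance is therefore over the menu, and its credible steps are exactly the outcomes of the laws. Set $R(s,a)=1$ if $s\in T$, and $R(s,a)=0$ otherwise. For worst-case scenarios we use $1-R$ instead.

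**Lemma 3.** In $E(C,r,T)$:

(a) If $k=rL+1$, a scenario has $R$-reward 1 if and only if it visits $T$. Such a scenario exists if and only if $T\ne\emptyset$.

(b) Suppose that $\kappa>1$, that $C$ is a code of level $\ell$, and that $k\ge j\ge r(L+1)+2$. A scenario of weight at least $\kappa^{\ell r+k-rL}$ exists if and only if $T\neq\emptyset$. In that case, every $j$-accurate scenario visits $T$.

*Proof.* Every word of $C^r$ can be reached by credible steps at time $rL$, and at no other time. This gives (a).

For (b), suppose that a target exists. Going to it and then always taking an outcome of weight $\kappa$ gives weight at least $\kappa^{\ell r+k-rL}$.

Now consider a scenario which avoids $T$. Its initial part among the prefix states consists of at most $r$ complete or partial code words, so this part has weight at most $\kappa^{(\ell+1)r}$. The step entering the low states has weight at most $\kappa$, and all later steps have weight at most 1. The total weight is at most $\kappa^{(\ell+1)r+1}$.

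The ratio of the two bounds is $\kappa^{k-r(L+1)-1}\ge\kappa^{k-j+1}>\kappa^{k-j}\geq 1$. Both assertions follow. $\square$

### 2.2 Lower Bounds

We use two facts from (Flum and Grohe, 2006, Chapter 3). First, a problem with parameter $k$ is in W[P] if it can be decided in polynomial time with $O(k\log|I|)$ nondeterministic bits. Second, WEIGHTED CIRCUIT SATISFIABILITY is W[P]-complete: given a Boolean circuit $F$ and a parameter $r$, does $F$ accept an input with exactly $r$ ones?

**Proposition 1.** In the circuit model, all three decision problems belong to W[P]. Moreover, for any family of menus and any $\delta>0$:

(a) If $c_n\ge n^\delta$ for all large $n$, the most-probable problem over the family is W[P]-complete. For any computable unbounded integer function $h$ with $1\le h(k)\le k$, no FPT algorithm finds $h(k)$-accurate scenarios unless FPT = W[P].

(b) If $d_n\ge n^\delta$ for all large $n$, the best-case and worst-case problems over the family are W[P]-complete, even with rewards in $\{0,1\}$.

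*Proof.* A query lists at most $|I|$ steps. A scenario can thus be guessed with $O(k\log|I|)$ bits, then checked and evaluated in polynomial time. This proves membership, with or without a menu.

For hardness, let $F$ have $n$ inputs, with $1\le r\le n$. We may assume that $n$ exceeds any given constant, since the other instances can be solved directly.

For (a), fix $L$ with $\delta L\ge D+2$. Then $c_n^L/(4L^3d_n)\ge n$ for large $n$. By Lemma 2, discarding words if necessary, we obtain in polynomial time a code $C$ for $\Gamma_n$ with exactly $n$ words. Identify these words with the input variables of $F$. Let $T$ consist of the sequences of $r$ distinct variables such that $F$ accepts when exactly these variables are set to 1.

Queries to $E(C,r,T)$ can be answered in polynomial time from $F$, $C$ and $\Gamma_n$, so a circuit answering them can be built in polynomial time. Take $k=r(L+1)+2$ and the probability threshold $m^k\kappa^{\ell r+k-rL}$. By Lemma 3(b), this is a parameterized reduction.

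For the approximation statement, take instead the least $k$ with $h(k)\ge r(L+1)+2$, which is a computable function of $r$. An $h(k)$-accurate scenario then visits $T$ if and only if $(F,r)$ is a positive instance.

For (b), let $g$ be a law with $d_n$ outcomes, let $L=\lceil1/\delta\rceil$, and let $C$ consist of $n$ words of $O_g^L$. Define $T$ as before, put $k=rL+1$, and apply Lemma 3(a). $\square$

**Corollary 1.** For all $\alpha,\beta$, the best-case, worst-case and most-probable problems are W[P]-complete, even for deterministic policies. For $h$ as above and MDPs with at most $n$ successors per action, no FPT algorithm approximates the most-probable scenario within a factor $n^{k-h(k)}$ unless FPT = W[P].

*Proof.* Take $X=\{(1)\}$ and $Y=\{(1),(1/n,\dots,1/n)\}$. Every step is credible, whatever the thresholds. We have $Z(\lambda)=\max(n,n^\lambda)$, so $c=d=\kappa=n$. $\square$

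As this reduction does not depend on $\alpha$ or $\beta$, hardness also holds for irrational thresholds. The next bound needs no complexity assumption, and its constants do not depend on the menu.

**Proposition 2.** Fix a menu and $1\le j\le k$. Consider a randomised algorithm which makes at most $Q$ queries and succeeds with probability at least $2/3$ on each instance over the menu. If it finds $j$-accurate scenarios, then
$$Q\ge\frac{c^j}{6j^3d^4}-1.$$
If it finds best-case scenarios, or worst-case scenarios, then $Q\ge\frac23d^{k-1}-1$.

*Proof.* The first bound is trivial if $\kappa=1$ or $j\le3$. Otherwise, let $C$ be the code of Lemma 2 with $L=j-3$. Choose $u\in C$ uniformly and run the algorithm on $E(C,1,\{u\})$. By Lemma 3(b), a correct output is in state $u$ at time $L$.

This instance answers every query as $E(C,1,\emptyset)$ does, except the query at $u$. Fix the random bits and consider the run on $E(C,1,\emptyset)$. It queries at most $Q$ words of $C$, and its output contains at most one further word at time $L$. For any other $u$, the run on $E(C,1,\{u\})$ is identical and fails. Hence $(Q+1)/|C|\ge2/3$. The bound follows from Lemma 2 and $c\le d$.

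The second bound is trivial for $k=1$. For $k\ge2$, use the same argument with Lemma 3(a) and $C=O_g^{k-1}$, where $|O_g|=d$. $\square$

SETH (Impagliazzo and Paturi, 2001) implies that there is no $\theta<1$ for which satisfiability of CNF formulas $\varphi$ with $v$ variables can be decided in time $2^{\theta v}|\varphi|^{O(1)}$. Under this hypothesis, the same bases apply in the circuit model.

**Proposition 3.** Assume SETH. Fix $\varepsilon\in(0,1)$ and a rational $\tau\in(0,1]$, and write $j=\lceil\tau k\rceil$.

(a) For a fixed menu with $c>1$, no algorithm finds $j$-accurate scenarios in time $c^{(1-\varepsilon)j}|I|^{O(1)}$.

(b) For a family with $c_n\ge n^\delta$ for some $\delta>0$ and all large $n$, no algorithm finds them in time $f(k)\,c_n^{(1-\varepsilon)j}|I|^{O(1)}$, for any function $f$.

Both statements hold for best-case and worst-case scenarios, with $d$ in place of $c$ and $k$ in place of $j$.

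*Proof.* In case (b), write $c,d$ for $c_n,d_n$, where $n$ will be chosen below. Fix a constant $L$ such that
$$c^{\varepsilon(L+1)/2-1}\ge8L^3d.$$
In case (a), any large $L$ will do. In case (b), an $L$ with $\delta(\varepsilon(L+1)/2-1)\ge D+1$ works for all large $n$. Discarding at most half of the code of Lemma 2 leaves a code $C$ with $2^B$ words, where $B$ is an integer and
$$1<c^{(1-\varepsilon/2)(L+1)}\le\frac{c^L}{8L^3d}\le2^B\le d^L. \tag{3}$$

Given $\varphi$ with $v$ variables, put $r=\lceil v/B\rceil$. Identify $C$ with $\{0,1\}^B$, and let $T$ consist of the words of $C^r$ whose first $v$ bits satisfy $\varphi$. Put $j=r(L+1)+2$ and $k=\lfloor j/\tau\rfloor$, so that $k\ge j=\lceil\tau k\rceil$. By Lemma 3(b), a $j$-accurate scenario of $E(C,r,T)$ decides whether $\varphi$ is satisfiable. With $\theta=(1-\varepsilon)/(1-\varepsilon/2)<1$, inequality (3) gives
$$c^{(1-\varepsilon)j}\le c^2\,2^{\theta rB}\le c^2\,2^B\,2^{\theta v}\le d^{L+2}\,2^{\theta v}.$$

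In case (a), $d^{L+2}$ is constant and the instance is built in polynomial time. The supposed algorithm thus contradicts SETH.

In case (b), take $n=2^{\lceil\gamma v\rceil}$ for a small rational $\gamma>0$. For large $v$, (3) gives $B\ge\log_2c_n\ge\delta\gamma v$. Hence $r$, $k$ and $f(k)$ are bounded independently of $\varphi$. Building and solving the instance takes time $O(2^{\theta v}(n|\varphi|)^K)$, where $K$ does not depend on $\gamma$. Choosing $\gamma<(1-\theta)/K$ contradicts SETH.

For best-case and worst-case scenarios, choose $L$ with $d$ in place of $c$, and start from $O_g^L$ with $|O_g|=d$ instead of the code. Then (3) holds with $d$ in place of $c$. Take $k=rL+1\le r(L+1)+2$, apply Lemma 3(a), and repeat the calculation. $\square$

### 2.3 Optimal Approximate Scenario-Explanation

A simple pruned search matches these lower bounds. A *greedy* step takes a most probable action, followed by a most probable transition.

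**Proposition 4.** For every menu and $1\le j\le k$, a deterministic algorithm finds a $j$-accurate scenario with at most $jc^j+k$ queries. In the circuit model it uses time $c^j|I|^{O(1)}$ and polynomial space. Best-case and worst-case scenarios can be found with $kd^{k-1}$ queries, in time $d^k|I|^{O(1)}$.

*Proof.* The last assertion follows by exhaustive search.

Every credible step has weight at most $\kappa$, and a greedy step is credible and has weight at least 1. If $\kappa=1$, the greedy scenario is therefore optimal. Suppose that $\kappa>1$.

At any state, the sum of the $\lambda$-th powers of the weights of the credible steps is at most $Z(\lambda)$. Indeed, different actions may use different vectors of $Y$, but the sum cannot decrease if all of them use the vector whose credible entries have the largest sum of $\lambda$-th powers. By induction,
$$\sum_{\sigma\text{ of length }t}w(\sigma)^\lambda\le Z(\lambda)^t.$$

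Call a scenario of length $t\le j$ *promising* if $w(\sigma)\kappa^{j-t}\ge1$. Prefixes of promising scenarios are promising, so depth-first search enumerates them all. A most-probable scenario of length $j$ is promising, because the greedy one has weight at least 1. For every $\lambda\ge0$, the number of promising scenarios of length $t$ is at most
$$\sum_{\sigma\text{ of length }t}\big(w(\sigma)\kappa^{j-t}\big)^\lambda\le Z(\lambda)^t\kappa^{\lambda(j-t)}\le Z(\lambda)^j.$$
This number is thus at most $c^j$. With at most $jc^j$ queries, the search finds a length-$j$ scenario of maximum weight $W$.

Extend it by $k-j$ greedy steps. The result has weight at least $W$, whereas every length-$k$ scenario has weight at most $W\kappa^{k-j}$. It is therefore $j$-accurate. Each query is processed in polynomial time, and only the search stack and the best scenario so far are stored. $\square$

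For constant $j$ and any family of menus, this algorithm is polynomial. Hence the requirement in Proposition 1 that $h$ be unbounded cannot be removed. We also obtain the exact boundary of tractability in the query model.

**Corollary 2.** Over a family of menus, most-probable scenarios can be found with $f(k)n^{O(1)}$ queries, for some $f$, if and only if $c_n=n^{o(1)}$. In that case they can be found in time $f(k)|I|^{O(1)}$. The same holds for best-case and worst-case scenarios with $d_n$ in place of $c_n$.

*Proof.* If $c_n=n^{o(1)}$, there is an $n_0(k)$ such that $c_n^k\le n$ for all $n\ge n_0(k)$. Hence $c_n^k\le f(k)n$ for some $f$, which can be taken computable when $n_0$ is. Proposition 4 then applies.

Otherwise $c_n\ge n^\delta$ for some $\delta>0$ and infinitely many $n$. Given $K$, fix $k>(K+4D)/\delta$. Proposition 2 with $j=k$ excludes a bound of $f(k)n^K$ queries. The argument for $d_n$ is the same. $\square$

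## 3 WORKED EXAMPLES

All policies in this section are deterministic. Each bound concerns the class of all MDPs which use the stated distributions, rather than an individual small benchmark.

### 3.1 Frozen Lake and Drone Coverage

Two cases have closed forms.

- If $\alpha=0$ and $M=1$, then $c=1/m$. Indeed $Z(1)=1/m$, while $Z(\lambda)\ge1/m$ follows from $g^-$ for $\lambda\le1$ and from $g^+$ for $\lambda\ge1$.
- If $\alpha=1$ and $\kappa>1$, all weights are at least 1, so $c=Z(0)=d$. Thus, in the case left uncovered in (Saulières et al., 2023), exhaustive search already has the optimal base.

Table 1 lists menus modelled on the benchmarks of (Saulières et al., 2023; Saulières et al., 2024), and one further example.

**Table 1:** Optimal bases for best/worst-case scenarios ($d$) and most-probable scenarios ($c$).

| Origin | $Y$ | $\alpha$ | $d$ | $c$ |
|---|---|---|---|---|
| Frozen Lake | $(\frac13,\frac13,\frac13),\ (\frac23,\frac13),\ (1)$ | 0 | 3 | 3 |
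| Less slippery lake | $(0.6,0.2,0.2),\ (0.8,0.2),\ (1)$ | 0 | 3 | $5/3$ |
| One drone | $(0.4,0.3,0.2,0.1),\ (1)$ | 0 | 4 | $5/2$ |
| One drone | $(0.4,0.3,0.2,0.1),\ (1)$ | 0.6 | 2 | $\approx1.83$ |
| Two biased coins | $(0.6,0.4),\ (0.7,0.3)$ | 0 | 2 | $\approx1.61$ |

In the fourth row, the infimum is attained where $2.5^\lambda=1+0.75^\lambda$. In the fifth, it is the minimum of $(7/6)^\lambda+(1/2)^\lambda$. In both rows, $c$ is strictly smaller than $d$ and than $1/m$.

### 3.2 Growing Menus

Let $n\ge8$, $\alpha\le1/4$ and
$$Y_n=\{(\tfrac2n,\tfrac1n,\dots,\tfrac1n),\ (\tfrac4n,\tfrac1n,\dots,\tfrac1n)\}.$$
With $z=2^\lambda$, we have $Z(\lambda)=\max\{1+(n-2)/z,\ z+(n-4)/z\}$. The second term is the maximum for $z\ge2$, and it is minimised at $z=\sqrt{n-4}$. Hence $c_n=2\sqrt{n-4}$, while $d_n=n-1$. All three problems are W[P]-complete. However, the optimal exponent of $n$ is asymptotically $k/2$ for the most-probable scenario and $k$ for the other two.

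The problems can also lie on opposite sides of the boundary. For $n\ge3$ and $\alpha=0$, let $Y_n$ contain two vectors with first entries $1/n$ and $2/n$. In each, divide the remaining mass equally among $n^2$ entries. The best-case and worst-case problems are W[P]-complete, since $d_n=n^2+1$. Yet $Z(2)\le5$, so a most-probable scenario can be found in time $5^k|I|^{O(1)}$, although every transition probability tends to zero.

## 4 RELATED WORK

The closest result is Proposition 1 of (Saulières et al., 2023), which Corollary 1 strengthens. Later work on explaining histories gives #W[1]-hardness and #P-hardness of action-importance scores; see (Saulières et al., 2024). These scores sum over scenarios rather than selecting one. The classical complexity of succinct finite-horizon MDPs is studied in (Mundhenk et al., 2000), and planning parameterized by plan length in (Bäckström et al., 2015).

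Most-probable sequences also arise in language modelling. NP-hardness is proved for recurrent networks in (Chen et al., 2018) and for succinct autoregressive models in (Pachet and Roy, 2026). The latter reduction generates an assignment uniformly and gives satisfying assignments a more concentrated continuation. Our high and low states use the same idea. That reduction implicitly yields the SETH base 2 for exact search with $Y=\{(\frac12,\frac12),(1)\}$. For uniform distributions such an encoding is direct. Lemmas 1 to 3 are what make it work, at the optimal rate, for every menu.

The algorithm of Proposition 4 is a form of branch and bound, as used for exact decoding in (Stahlberg and Byrne, 2019). Our contribution here is its exact worst-case analysis. Hiding a good continuation behind an unexpanded node is the classical argument for the optimality of A* (Dechter and Pearl, 1985). Search costs in random trees, rather than worst-case trees, are studied in (Karp and Pearl, 1983; Pemantle, 2009). Power sums of probabilities also govern guessing and sequential decoding (Arıkan, 1996).

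Several of our tools are classical. The count in Proposition 4 is a Chernoff bound, and (1) uses the method of types (Cover and Thomas, 2006). The sliding arc in (2) is the discrete intermediate-value argument familiar from necklace bisection, and the iteration which follows is a standard subadditivity argument. The rotation in Lemma 2 is the cycle-lemma argument (Dvoretzky and Motzkin, 1947). We are not aware of an earlier classification by menus, or of the matching time–approximation trade-off.

## 5 DISCUSSION

The results give a precise justification for one component of SXp. For a deterministic policy, the greedy P-scenario of (Saulières et al., 2023) is the case $j=1$ of Proposition 4, so its probability is within a factor $\kappa^{k-1}$ of the optimum. Over the families of Proposition 1(a), no FPT algorithm lowers this exponent by a computable unbounded amount, unless FPT = W[P].

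The other two components of SXp are obtained by training favorable and hostile environments. Each interaction with a simulator can be reproduced by one query, so Proposition 2 covers this training phase. In the worst case, any such method needs on the order of $d^{k-1}$ interactions to find an extreme scenario reliably, even with rewards in $\{0,1\}$.

These results have limits. They concern worst cases with large state spaces, and do not conflict with good performance on small benchmarks. In the circuit model, we do not classify families which oscillate between polynomial and subpolynomial growth. Finally, W[P]-hardness uses dynamics or rewards able to evaluate a circuit. If the targets are instead the $r$-cliques of a graph, the same proof gives W[1]-hardness, including for $\alpha=1$, with targets recognised by adjacency tests alone.

## 6 CONCLUSION

The three scenario-explanation problems are W[P]-complete for all credibility thresholds. Their exact exponential cost is determined by the local distributions: the base is $d$ for best-case and worst-case scenarios, and $c$ for most-probable scenarios. Exact lookahead followed by greedy steps achieves the optimal trade-off between time and approximation. A natural next question is which restrictions on the structure of the dynamics, beyond restrictions on their probabilities, permit smaller bases.
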